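\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\sgn{{\rm sgn}}
\def\1{\mathbf{1}}
\def\dd{\,{\rm d}}
\def\vt{\vartheta}

\begin{document}

\title{On Asymptotically Distribution Free Tests with Guaranteed Level for
Recurrent Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar diffusion process is observed on $[0,T]$. Under the basic hypothesis
its trend coefficient belongs to a parametric family, up to an additive term
from a given linear space of functions. This space may be infinite dimensional
and needs no smoothness or entropy bound. We construct two Cram\'er-von Mises
type tests whose threshold is a quantile of the integral of the squared Wiener
process. Both keep their level for every $T$, without regularity or
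ergodicity. Under a weak regularity condition, which allows unknown jump points
in the trend, they are asymptotically distribution free and attain this level
in the limit. The first test is designed for ergodic processes. Under the usual
ergodicity condition it loses no Fisher information about local alternatives,
and for linear hypotheses its size error decreases faster than any power of
$T$. The second test is asymptotically distribution free and consistent in the
class of all recurrent processes. Without recurrence no test is consistent.
\end{abstract}

\section{Introduction}

A goodness of fit (GoF) test is most convenient when a single table of
thresholds serves all models, and most reliable when the table is valid for the
amount of data at hand. This work gives tests with both properties for
composite hypotheses on the trend of a diffusion process.

For i.i.d.\ observations and a simple continuous hypothesis the Cram\'er-von
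Mises test has both properties, because the law of its statistic is the same
for all models at every sample size. Once a parameter is estimated, even the
limit law depends on the model \cite{Dar}. Khmaladze \cite{Kh81} found a linear
transformation of the empirical process after which the statistic converges to
$$
\Delta=\int_0^1 w_z^2\dd z ,
$$
where $w$ is a Wiener process. The test with the threshold $c_\varepsilon$
given by $\Pb(\Delta>c_\varepsilon)=\varepsilon$ is then {\it asymptotically
distribution free} (ADF). Degenerate cases of this transformation are discussed
in \cite{KhK}, and unitary transformations are used for the same purpose in
\cite{Kh16}, \cite{CKL}. With estimated parameters these methods give the level
in the limit only.

Our observations are $X^T=(X_s,0\le s\le T)$, where
\begin{equation}
\label{sde}
{\rm d}X_s=S(X_s)\dd s+\sigma(X_s)\dd W_s ,
\end{equation}
$\sigma$ is known and $S$ is unknown. For ergodic processes and a simple
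hypothesis, ADF tests are given in \cite{NN}, \cite{Kut10}, \cite{Kut13}.
Kleptsyna and Kutoyants \cite[Theorem 3]{KK} treated the hypothesis
$S=S(\vt,\cdot)$, $\vt\in\Theta\subset\RR^d$. They substituted the maximum
likelihood estimator, applied a transformation of Khmaladze's type, and obtained
a statistic converging to $\Delta$. Their theorem assumes that the process is
stationary with exponentially decreasing invariant density, and that the trend
has two derivatives in $\vt$ with polynomial majorants. It also needs a
condition ${\cal R}_2$: the functions $\partial S/\partial\vt$ and $\sigma$ are
smooth in $x$, and the Fisher information carried by every half-line
$(y,\infty)$ is nondegenerate. It makes no statement about finite $T$ or about
the power.

A simpler ADF test for a smooth ergodic model with one-dimensional parameter is
based on the score-function process \cite{Kut14}. Shift parameters are studied
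in \cite{NZ}, and parameters estimable at the rate $T$, which need no
correction, in \cite{Kut10}. Among recent works, \cite{BR} tests the closeness
of the trend of an ergodic diffusion to a given function, and \cite{MNSX} tests
parametric ergodic Markov models with a threshold that depends on the
parameter. In discrete time there are kernel tests for the random walk
hypothesis \cite{GKLT}, and bootstrap tests of semiparametric hypotheses for
i.i.d.\ data \cite{BRS}.

Our goal is to strengthen the theorem of \cite{KK}. We consider the wider
hypothesis
\begin{equation}
\label{H0}
{\cal H}_0:\qquad S=S(\vt,\cdot)+v,\qquad \vt\in\Theta,\quad v\in V,
\end{equation}
where $V$ is a linear space of functions. The case of \cite{KK} is $V=\{0\}$,
but $V$ can also be, for example, the space of all odd functions. We construct
statistics $\delta_T$ with the following properties (Theorem \ref{T3}).
\begin{itemize}
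\item Under ${\cal H}_0$ we have $\Pb(\delta_T>c_\varepsilon)\le\varepsilon$
for {\it every} $T$ and every family $S(\vt,\cdot)$.
\item The convergence $\delta_T\Rightarrow\Delta$ holds without ${\cal R}_2$
and without majorants. Only certain integrals of the trend have to be smooth
in $\vt$.
\item For one of the statistics this convergence and the consistency of the
test require {\it recurrence} instead of ergodicity. For consistency,
recurrence cannot be dropped.
\item The other statistic, meant for ergodic processes, detects all
alternatives at distance $T^{-1/2}$ that are not tangent to ${\cal H}_0$. For
linear hypotheses, under the ergodicity condition of \cite{KK}, its size is
$\varepsilon+O(T^{-q})$ for every $q$, whatever the number of parameters,
finite or infinite.
\end{itemize}
We know of no earlier ADF test for a general parametric trend that has a
guaranteed level, covers all null recurrent processes, or admits such nuisance
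spaces.

The construction uses several known ideas. Stopping at a fixed amount of
information makes a stochastic integral exactly Gaussian, as in sequential
estimation \cite[Ch.~17]{LS}. Dalalyan and Rei\ss\ \cite{DR} applied such a
rule at each point of the state space, by means of the local time, to prove
asymptotic equivalence with white noise for ergodic diffusions with H\"older
trend. The underlying white noise also appears in \cite{AHS}. Lemma \ref{L1} is
a version of this device. We make the test functions orthogonal to the scores as
in \cite{Ney}, write the statistic through its components as in \cite{DK}, and
minimize it over $\vt$. For minimization as a way to guarantee the level see
\cite{BB}. That it costs nothing asymptotically after orthogonalization is the
idea of \cite{CZ}, and a small weight on the remaining directions is used in
\cite{And}. What we add is a choice of the stopping levels which keeps the
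noise exactly Gaussian for an arbitrary unknown trend and is completed before
time $T$ (Theorem \ref{T1}), and a transformation into an exact Wiener process
which needs no condition like ${\cal R}_2$ (Theorem \ref{T2}).

\section{Assumptions and Preliminaries}

The first condition is imposed on the observed process throughout, under the
hypothesis and under the alternatives.

\medskip
${\cal ES}.$ {\it The function $\sigma$ is continuous and positive, $S$ is
Borel and locally bounded, and the solution of \eqref{sde} does not explode.}
\medskip

The weak solution is then unique in law and strong Markov. We regard it as
defined for all $s\ge0$. The law of $X_0$ is arbitrary. Put
$$
\rho(x)=\exp\left\{2\int_0^x\frac{S(y)}{\sigma(y)^2}\dd y\right\},\qquad
\varphi(x)=\int_0^x\frac{{\rm d}y}{\rho(y)},\qquad
G=\int_\RR\frac{\rho(x)}{\sigma(x)^2}\dd x .
$$
The process is recurrent if and only if $\varphi(\pm\infty)=\pm\infty$. If
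moreover $G<\infty$, it is ergodic with invariant density
$f=\rho/(G\sigma^2)$. Let $\Lambda_s(x)$ be its jointly continuous local time
and $\tau_u=\inf\{s:\Lambda_s(0)>u\}$. The occupation formula
\cite[Exercise VI.1.15]{RY} gives, for Borel $\phi\ge0$,
\begin{equation}
\label{occ}
\int_0^t\phi\bigl(\Lambda_s(X_s),X_s\bigr)\sigma(X_s)^2\dd s
=\int_\RR\int_0^{\Lambda_t(x)}\phi(u,x)\dd u\dd x .
\end{equation}

In \eqref{H0} the set $\Theta\subset\RR^d$ is Borel, and $S(\vt,x)$ is jointly
Borel and locally bounded in $x$. We allow $d=0$, that is, $\Theta$ consisting
of one point, and then call the hypothesis {\it linear}. We write
$(g,h)=\int_\RR gh\dd x$. Let $V^\circ$ be the space of compactly supported
$g\in L^2(\RR)$ such that $(g,v)=0$ for all $v\in V$.

\medskip
${\cal V}.$ {\it The set $V$ is a closed linear subspace of
$L^2_{\rm loc}(\RR)$. For some compact interval $J_0$ the elements of $V^\circ$
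supported by $J_0$ form an infinite dimensional space.}
\medskip

This says that the hypothesis puts infinitely many restrictions on the trend in
$J_0$. Every finite dimensional $V$ satisfies it with $J_0=[-1,1]$.

We fix two sequences of {\it test functions} $(g_k)$ and $(\tilde g_k)$ in
$V^\circ$ such that
\begin{enumerate}
\item all the functions $g_k,\tilde g_k$ together are linearly independent;
\item infinitely many $g_k$ are supported by $J_0$;
\item each sequence is {\it total}: a function $h\in L^2_{\rm loc}$ orthogonal
to all its members belongs to $V$.
\end{enumerate}
Such sequences exist. For $a=0,1,\ldots$ let $J_a$ be the closed
$a$-neighbourhood of $J_0$, and let $V_a^\circ$ be the space of elements of
$V^\circ$ supported by $J_a$. Each $V_a^\circ$ is a separable infinite
dimensional Hilbert space. Arrange countable bases of balls of all these spaces
in one sequence, and pick $g_k$ and then $\tilde g_k$ in the $k$-th ball,
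outside the span of the functions already chosen. Both sequences are dense in
every $V_a^\circ$. They are total by the Hahn-Banach theorem, since the dual of
$L^2_{\rm loc}$ consists of the compactly supported $L^2$ functions.

Put
$$
m_k(\vt)=\bigl(g_k,S(\vt,\cdot)\bigr),\qquad
\tilde m_k(\vt)=\bigl(\tilde g_k,S(\vt,\cdot)\bigr).
$$
A dot denotes the gradient in $\vt$ and $*$ denotes transposition. Let
$\Theta_*$ be the set of interior points $\vt$ of $\Theta$ with two properties:
in a neighbourhood of $\vt$ all $m_k,\tilde m_k$ have locally H\"older
gradients, and each of the families $\{\dot m_k(\vt)\}$,
$\{\dot{\tilde m}_k(\vt)\}$ spans $\RR^d$. The set $\Theta_*$ is open. The
regularity condition concerns the true value $\vt_0$ only.

\medskip
${\cal R}.$ {\it We have $\vt_0\in\Theta_*$. If $\vt_j\in\Theta$ and
$m_k(\vt_j)\to m_k(\vt_0)$ for every $k$, then $\vt_j\to\vt_0$.}
\medskip

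For a linear hypothesis ${\cal R}$ is regarded as fulfilled. For $d\ge1$ it
implies that for some $k_0$
\begin{equation}
\label{sep}
\max_{k\le k_0}|m_k(\vt)-m_k(\vt_0)|\ge k_0^{-1}\min\{1,|\vt-\vt_0|\},
\qquad\vt\in\Theta .
\end{equation}
Indeed, suppose that for each $j$ a point $\vt_j$ violates \eqref{sep} with
$k_0=j$. Then $\vt_j\ne\vt_0$ and $\vt_j\to\vt_0$. Any limit point of
$(\vt_j-\vt_0)/|\vt_j-\vt_0|$ is orthogonal to all $\dot m_k(\vt_0)$, which is
impossible.

The ergodicity assumption of \cite{KK} will serve for comparison and for rates.

\medskip
${\cal A}_0.$ {\it The functions $S,\sigma,1/\sigma$ have polynomial majorants,
$$
\limsup_{|y|\to\infty}\ \sgn(y)\,S(y)/\sigma(y)^2<0,
$$
and the process is stationary.}
\medskip

Under ${\cal A}_0$ we have the standard bound (cf.\ \cite[Ch.~1]{Kut04})
\begin{equation}
\label{mom}
\Ex\left|G\Lambda_s(0)/s-1\right|^q\le C_q\,s^{-q/2},\qquad s\ge1,\ q\ge2 .
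\end{equation}
To see it, let $F$ be the invariant distribution function and
$a(y)=G(\1_{\{y>0\}}-F(y))/\rho(y)$. The It\^o-Tanaka formula gives
$$
G\Lambda_s(0)-s=2\int_{X_0}^{X_s}a(y)\dd y-2\int_0^s(a\sigma)(X_r)\dd W_r .
$$
By ${\cal A}_0$ the function $a$ has a polynomial majorant and $f$ has all
moments, so \eqref{mom} follows from the Burkholder-Davis-Gundy inequality.

The usual regular models satisfy ${\cal R}$ for any choice of test functions.
Let $V=\{0\}$, let $\Theta$ be open, bounded and convex, and let ${\cal A}_0$
hold. Assume, as in \cite{KK}, \cite{Kut14}, that $\dot S$ and $\ddot S$ are
continuous in $\vt$ with polynomial majorants, that the Fisher information is
nondegenerate, and that $S(\vt,\cdot)$ stays away from $S(\vt_0,\cdot)$ in
$L^2(f/\sigma^2)$ when $\vt$ stays away from $\vt_0$. Then
$m_k,\tilde m_k\in C^2$, and their gradients span $\RR^d$ by totality. The map
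$\vt\mapsto S(\vt,\cdot)\in L^2(f/\sigma^2)$ is Lipschitz, so its range is
relatively compact. If $m_k(\vt_j)\to m_k(\vt_0)$ for all $k$, then by totality
the only limit point of $S(\vt_j,\cdot)$ is $S(\vt_0,\cdot)$, and hence
$\vt_j\to\vt_0$.

We need two facts about local time. A {\it quota} is a bounded Borel function
$\lambda\ge0$ with bounded support. Let $H_\lambda$ be the Hilbert space of
functions $g$ that vanish a.e.\ on $\{\lambda=0\}$ and have
$$
\|g\|_\lambda^2=\int_{\{\lambda>0\}}\frac{g(x)^2\sigma(x)^4}{\lambda(x)}\dd x
<\infty .
$$
For $g\in H_\lambda$ put
\begin{equation}
\label{Y}
Y(g)=\int_0^\infty\frac{g(X_s)\sigma(X_s)^2}{\lambda(X_s)}\,
\1_{\{\Lambda_s(X_s)<\lambda(X_s)\}}\dd X_s,\qquad \eta(g)=Y(g)-(g,S).
\end{equation}
Thus the visits to a point $x$ are used until the local time at $x$ reaches
$\lambda(x)$. The integrand vanishes from the moment when the quota is
{\it filled}, that is, when $\Lambda_s(x)\ge\lambda(x)$ for all $x$.

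\begin{lemma}
\label{L1}
Let $X$ be recurrent and let $\lambda$ be a nonrandom quota. Then $\eta(g)$,
$g\in H_\lambda$, is a centred Gaussian process with covariance
$\langle g,g'\rangle_\lambda$.
\end{lemma}
{\bf Proof.} By recurrence $\Lambda_\infty\equiv\infty$. By \eqref{occ} the
${\rm d}s$ part of $Y(g)$ converges absolutely and equals
$\int(gS/\lambda)\,\lambda\dd x=(g,S)$. So $\eta(g)$ is the terminal value of a
continuous local martingale. By \eqref{occ} again, its total quadratic
variation is the constant
$\int(g^2\sigma^4/\lambda^2)\,\lambda\dd x=\|g\|^2_\lambda$. The associated
complex exponential martingale is bounded, which gives
$\Ex e^{i\eta(g)}=e^{-\|g\|_\lambda^2/2}$. As $\eta$ is linear in $g$, the
lemma follows. \hfill$\square$

\begin{lemma}
\label{L2}
Let $X$ be recurrent. For $u,r>0$ and $0<\nu\le1$,
\begin{equation}
\label{RK}
\Pb\left(\sup_{|\varphi(x)|\le r}
\left|\frac{\Lambda_{\tau_u}(x)}{u\rho(x)}-1\right|>\nu\right)
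\le4\exp\left\{-\frac{\nu^2u}{64\,r}\right\}.
\end{equation}
Moreover, with probability one, as $s\to\infty$,
\begin{equation}
\label{ratio}
\sup\left\{\left|\frac{\Lambda_s(x)}{\Lambda_s(0)\rho(x)}-1\right|:\
|\varphi(x)|\le\Lambda_s(0)^{3/4}\right\}\longrightarrow0 .
\end{equation}
\end{lemma}
{\bf Proof.} We may fix $X_0$. The process $\varphi(X)$ is a time-changed
Wiener process started at $y_0=\varphi(X_0)$, and its local time at
$\varphi(x)$ is $\Lambda_s(x)/\rho(x)$. For $y=\varphi(x)\ge0$ put
$Q_y=\Lambda_{\tau_u}(x)/\rho(x)$. We use the Ray-Knight theorems
\cite[Section XI.2]{RY}. The part of $Q$ gained before $\tau_0$ is a squared
Bessel process started at $0$, of dimension $2$ on $[0,y_0^+]$ and of dimension
$0$ afterwards. The part gained after $\tau_0$ is an independent squared Bessel
process of dimension $0$ started at $u$. Hence
$$
Q_y=u+2\min\{y,y_0^+\}+2\int_0^y\sqrt{Q_z}\dd B_z
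$$
with a Wiener process $B$.

If $4r>\nu u$, the bound in \eqref{RK} exceeds $1$. Let $4r\le\nu u$ and stop
$Q$ when $|Q-u|$ reaches $\nu u$. The stopped martingale term has quadratic
variation at most $8ur$ on $[0,r]$. If the stopping occurs in $[0,r]$, this
term reaches $\nu u/2$ in absolute value. By the exponential inequality for
continuous martingales, this has probability at most $2\exp\{-\nu^2u/(64r)\}$.
The same argument for $y\le0$ gives \eqref{RK}.

Now apply \eqref{RK} with $u=j$, $r=(j+1)^{3/4}$, $j=1,2,\ldots$, and use the
Borel-Cantelli lemma. If $j<\Lambda_s(0)\le j+1$, then
$\Lambda_{\tau_j}\le\Lambda_s\le\Lambda_{\tau_{j+1}}$. This yields
\eqref{ratio}. \hfill$\square$

\section{Main Result}

To use Lemma \ref{L1} we need a large quota that is filled before time $T$.
Such a quota depends on the unknown trend. We therefore divide the observations
into a {\it pilot path}, which determines $\lambda$, and a {\it main path}, on
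which the integrals \eqref{Y} are computed. There are two schemes.

\medskip
{\it Scheme A.} Let $\gamma=\gamma_T$ be either a constant in $(0,1/4]$ or
$1/\ln(e^4+T)$, and let $\gamma_\infty=\lim\gamma_T$. Put $t=\gamma T$. The
pilot path is $(X_s,s\le t)$ and the main path is $(X_{t+s},s\ge0)$. Define
$$
\lambda=\frac{1-2\gamma}{\gamma}\,\Lambda_t\,\1_J,\qquad
J=\left\{x:\left|\int_0^x\frac{{\rm d}y}{\Lambda_t(y)}\right|\le
T^{-1/2}\right\}.
$$

{\it Scheme B.} Call the piece of $X$ between $\tau_{i-1}$ and $\tau_i$ the
$i$-th cycle. The main path is obtained by joining the cycles with numbers
$1,4,9,\ldots$, and the pilot path by joining all the other cycles. Put
$t=T/2$. Let $\bar\Lambda_t$ be the local time of the pilot path at its own
time $t$, and $U=\bar\Lambda_t(0)$. Define
$$
\lambda=\frac{1}{2\sqrt U}\,\bar\Lambda_t\,\1_J,\qquad
J=\left\{x:\left|\int_0^x\frac{{\rm d}y}{\bar\Lambda_t(y)}\right|\le
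U^{-3/4}\right\}.
$$

In both schemes let ${\cal G}$ be the $\sigma$-field generated by the pilot
path and put $\ell=\lambda(0)$. From now on $Y$ and $\eta$ are given by
\eqref{Y} with the main path and its own local time. Suppose that $X$ is
recurrent. Then, conditionally on ${\cal G}$, the main path solves \eqref{sde}.
In Scheme A this is the Markov property. In Scheme B the cycles are i.i.d., so
the two paths are independent solutions started at $0$. Therefore {\it Lemma
\ref{L1} holds conditionally on ${\cal G}$}.

Let $E_T$ be the event that $X^T$ contains the first $t$ units of the pilot
path, and that the part of the main path contained in $X^T$ fills the quota.
This event is determined by $X^T$. Stochastic integrals do not change under a
locally equivalent change of measure. So on $E_T$ the quota and the variables
$Y(g)$ are functionals of $X^T$ that do not involve $S$. We use the same
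functionals when $X$ is not recurrent. This is legitimate, since for a given
law of $X_0$ the laws of $X^T$ under all trends satisfying ${\cal ES}$ are
equivalent.

We call Scheme B {\it applicable} if $X$ is recurrent. We call Scheme A
{\it applicable} if $X$ is ergodic and
\begin{equation}
\label{E}
G\Lambda_s(0)/s-1=o_P(\gamma_T)\qquad\mbox{for } s=\gamma_TT\mbox{ and }s=T .
\end{equation}
For constant $\gamma$, \eqref{E} is the law of large numbers and holds for every
ergodic process. For $\gamma_T=1/\ln(e^4+T)$ it follows from ${\cal A}_0$ by
\eqref{mom}.

\begin{theorem}
\label{T1}
If the scheme is applicable, then $\Pb(E_T)\to1$ and, in probability,
\begin{equation}
\label{quota}
\ell\to\infty,\qquad\lambda/\ell\to\rho\quad\mbox{uniformly on compacts}.
\end{equation}
In Scheme A we also have $\ell/T\to(1-2\gamma_\infty)/G$, and under
${\cal A}_0$
\begin{equation}
\label{fast}
\Pb(E_T^c)+\Pb\Bigl(\inf_{J_0}\lambda=0\Bigr)=O(T^{-q})
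\qquad\mbox{for every }q>0 .
\end{equation}
\end{theorem}
{\bf Proof.} {\it Scheme A.} Put $\nu=\gamma/5\le1/20$ and $r=2t/(G\sqrt T)$.
Note that $r\to\infty$. Let $A_T$ be the event that
$|G\Lambda_s(0)/s-1|<\nu$ for both $s=t$ and $s=T$. On $A_T$ we have
$\tau_{(1-\nu)s/G}\le s\le\tau_{(1+\nu)s/G}$ for these $s$. Apply \eqref{RK} at
the four levels $u=(1\pm\nu)s/G$, each of which satisfies $u/r\ge\sqrt T/4$.
Outside an event of probability at most
\begin{equation}
\label{bad}
\Pb(A_T^c)+16\exp\{-\nu^2\sqrt T/256\}
\end{equation}
we obtain
$$
(1-\nu)^2\le\frac{G\Lambda_s(x)}{s\rho(x)}\le(1+\nu)^2,\qquad
|\varphi(x)|\le r,\quad s\in\{t,T\}.
$$
Since $\varphi'=1/\rho$, $(1-\nu)^2>1/2$ and $(1+\nu)^2<2$, the inequalities
for $s=t$ give
$$
\{|\varphi|\le r/4\}\subset J\subset\{|\varphi|\le r\}.
$$
Hence on $J$
$$
\frac{\Lambda_T}{\Lambda_t}\ge\frac1\gamma\left(\frac{1-\nu}{1+\nu}\right)^2
\ge\frac{1-4\nu}{\gamma}\ge\frac{1-\gamma}\gamma .
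$$
Thus $\Lambda_T-\Lambda_t\ge\lambda$, and $E_T$ occurs. For large $T$ we also
have $\inf_{J_0}\lambda>0$ on the same event. The quantity \eqref{bad} tends to
zero by \eqref{E}, and under ${\cal A}_0$ it is $O(T^{-q})$ for all $q$ by
\eqref{mom}. Finally, $\ell/T=(1-2\gamma)\Lambda_t(0)/t$ and
$\lambda/\ell=\Lambda_t/\Lambda_t(0)$ on $J$. The remaining assertions follow
from \eqref{E} and \eqref{ratio}.

{\it Scheme B.} We have $U\to\infty$ a.s.\ and $\ell=\sqrt U/2$. Apply
\eqref{ratio} to the pilot path. Almost surely, for all large $T$, the ratio
$\bar\Lambda_t/(U\rho)$ lies in $[3/4,5/4]$ on $\{|\varphi|\le U^{3/4}\}$, and
therefore
\begin{equation}
\label{JB}
\{|\varphi|\le U^{1/4}/2\}\subset J\subset\{|\varphi|\le2U^{1/4}\},\qquad
\lambda\le\tfrac58\sqrt U\rho .
\end{equation}
Together with \eqref{ratio} this proves \eqref{quota}.

Let $D_i$ and $D_i'$ be the durations of the pilot and main cycles. Let $N$ be
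the first index with $D_1+\dots+D_N\ge t$, so that $N-1\le U\le N$. Let $M$ be
the number of main cycles preceding the $N$-th pilot cycle. Then
$M=\lfloor\sqrt{N+M}\rfloor$, whence $|M-\sqrt N|\le1$. Apply \eqref{ratio} to
the main path. Almost surely, for large $T$, its first $M$ cycles produce a
local time of at least $\frac34M\rho$ on $\{|\varphi|\le M^{3/4}\}$. Since
$M/\sqrt U\to1$, \eqref{JB} shows that these cycles fill the quota.

These $M$ cycles and the first $t$ units of the pilot path are observed by the
time $\tau_0+t+D_1'+\dots+D_M'$. As $T=2t$ and $\Pb(\tau_0>t/2)\to0$, it
remains to show that $\Pb(D_1'+\dots+D_M'>t/2)\to0$. Put
$\mu=\Ex\min\{D_1/t,1\}$. Since $D_1<\infty$ a.s., $\mu\to0$. Wald's identity
gives
$$
\mu\,\Ex N=\Ex\sum_{i\le N}\min\{D_i/t,1\}\le2 .
$$
The number $M\le2\sqrt N$ is independent of the $D_i'$. Therefore
$$
\Pb\Bigl(\sum_{i\le M}D_i'>\frac t2\Bigr)
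\le2\,\Ex\sum_{i\le M}\min\{D_i'/t,1\}=2\mu\,\Ex M
\le4\mu\sqrt{\Ex N}\le4\sqrt{2\mu}\to0 .
$$
This proves the theorem. \hfill$\square$
\medskip

We now construct the transformation. The function $v$ in \eqref{H0} is removed
by the choice of test functions in $V^\circ$. To remove the first order effect
of $\vt$ we use the second sequence. For $\vt\in\Theta_*$ write
$b_j=\dot{\tilde m}_j(\vt)$ and put
$$
\chi_j(\vt)=\Bigl(1-j\det\sum_{i<j}b_ib_i^*\Bigr)^+,\qquad
p^\vt=\Bigl(\sum_j\chi_jb_jb_j^*\Bigr)^{-1}\sum_j\chi_jb_j\,\tilde g_j .
$$
The determinants are continuous in $\vt$, nondecreasing in $j$ and positive for
large $j$. So near any point of $\Theta_*$ only finitely many $\chi_j$ are
nonzero. Further, $\chi_j=1$ up to and including the first $j$ for which
$b_1,\ldots,b_j$ span $\RR^d$, so the inverse matrix exists. The components
$p_1^\vt,\ldots,p_d^\vt$ are thus finite combinations of the $\tilde g_j$ with
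coefficients continuous in $\vt$. The Jacobian matrix of
$\vt'\mapsto(p^\vt,S(\vt',\cdot))$ at $\vt'=\vt$ is the identity. In particular
these components are linearly independent, and the functions
$$
g_k^\vt=g_k-\dot m_k(\vt)^*p^\vt
$$
satisfy
\begin{equation}
\label{orth}
\frac{\partial}{\partial\vt'}\bigl(g_k^\vt,S(\vt',\cdot)\bigr)
\Big|_{\vt'=\vt}=0 .
\end{equation}
By property 1 of the test functions,
$p_1^\vt,\ldots,p_d^\vt,g_1^\vt,g_2^\vt,\ldots$ are linearly independent for
every $\vt\in\Theta_*$. This is the reason for having two sequences, and it
takes the place of the nondegeneracy in ${\cal R}_2$. For a linear hypothesis
we put $g_k^\vt=g_k$, and there is no $p^\vt$.

Let $n=\lceil\ln(2+\ell)\rceil$. For each $\vt\in\Theta$ we form a list of
functions in two stages.
\begin{enumerate}
\item Write down, in their order, those $g_k$ which belong to $H_\lambda$.
\item If $\vt\in\Theta_*$ and all $\tilde g_j$ with $\chi_j(\vt)>0$ belong to
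$H_\lambda$, replace each $g_k$ by $g_k^\vt$, and insert
$p^\vt_1,\ldots,p^\vt_d$ just after the members with $k\le n$. Otherwise leave
the list unchanged.
\end{enumerate}
Let $e_1^\vt,e_2^\vt,\ldots$ be the Gram-Schmidt orthonormalization of the list
in $H_\lambda$. With $\kappa_k=\pi^{-2}(k-1/2)^{-2}$ define
$$
Z_k(\vt)=Y(e_k^\vt)-\bigl(e_k^\vt,S(\vt,\cdot)\bigr),\qquad
\delta_T(\vt)=\sum_k\kappa_kZ_k(\vt)^2 .
$$
The list may be finite or empty, and the sum then has the corresponding number
of terms. We compute $Y(e_k^\vt)$ by linearity from the countably many
integrals $Y(g_j)$, $Y(\tilde g_j)$, so $Z_k(\vt)$ is defined for all $\vt$
simultaneously. Whenever $\delta_T(\vt)$ is finite, it has the Cram\'er-von
Mises form
$$
\delta_T(\vt)=\int_0^1w_T(\vt,z)^2\dd z,\qquad
w_T(\vt,z)=\sum_k\sqrt{2\kappa_k}\,Z_k(\vt)\sin\bigl((k-\tfrac12)\pi z\bigr).
$$

\begin{theorem}
\label{T2}
Let ${\cal V}$ hold, let $S=S(\vt_0,\cdot)+v$ with $v\in V$, and let $X$ be
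recurrent. For every $T$ and for both schemes, the variables $Z_k(\vt_0)$ are
independent and standard normal conditionally on ${\cal G}$. On the event
$\{\inf_{J_0}\lambda>0\}\in{\cal G}$, the conditional law of $w_T(\vt_0,\cdot)$
is that of a Wiener process, and the conditional law of $\delta_T(\vt_0)$ is
that of $\Delta$.
\end{theorem}
{\bf Proof.} The functions $e_k^{\vt_0}$ belong to $V^\circ$, so
$Z_k(\vt_0)=\eta(e_k^{\vt_0})$. They are ${\cal G}$-measurable and orthonormal
in $H_\lambda$, and Lemma \ref{L1} gives the first assertion. If
$\inf_{J_0}\lambda>0$, every $g_k$ supported by $J_0$ lies in $H_\lambda$, and
the list is infinite. The series for $w_T(\vt_0,\cdot)$ is then the
Karhunen-Lo\`eve expansion of the Wiener process. \hfill$\square$
\medskip

The test is
\begin{equation}
\label{test}
\hat\psi_T=\1_{\{\delta_T>c_\varepsilon\}},\qquad
\delta_T=\begin{cases}\inf_{\vt\in\Theta}\delta_T(\vt)&\mbox{on }E_T,\\
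0&\mbox{otherwise},\end{cases}\qquad
\Pb(\Delta>c_\varepsilon)=\varepsilon .
\end{equation}
It depends on $X^T$ only. The infimum is universally measurable, being the
infimum of a jointly Borel function.

To describe the local power in the ergodic case, put
$$
{\cal T}=\bigl\{h\in L^2(f/\sigma^2):\ (g_k^{\vt_0},h)=0\mbox{ for all }k\bigr\}.
$$
If $\vt\mapsto S(\vt,\cdot)$ is differentiable at $\vt_0$ in $L^2_{\rm loc}$,
then ${\cal T}$ is the tangent space of the hypothesis: it consists of the
elements of $L^2(f/\sigma^2)$ of the form $u^*\dot S(\vt_0,\cdot)+v$ with
$u\in\RR^d$, $v\in V$. One inclusion is \eqref{orth}. For the other, take
$h\in{\cal T}$ and $u=(p^{\vt_0},h)$. Then $h-u^*\dot S(\vt_0,\cdot)$ is
orthogonal to all $g_k$ and so belongs to $V$.

Let $\bar e_k$ be the Gram-Schmidt orthonormalization of the $g_k^{\vt_0}$ in
$L^2(\sigma^2/f)$. The functions $\bar e_k\sigma^2/f$ form an orthonormal basis
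of the orthogonal complement of ${\cal T}$ in $L^2(f/\sigma^2)$.

We can now state the main theorem.

\begin{theorem}
\label{T3}
Let ${\cal ES}$ and ${\cal V}$ hold, and let the test \eqref{test} be built
with either scheme.
\begin{itemize}
\item[{\rm(a)}] Under ${\cal H}_0$ we have $\Ex\hat\psi_T\le\varepsilon$ for
every $T>0$.
\end{itemize}
Suppose in addition that the scheme is applicable to the process with trend
$S$. For Scheme B this means only that the process is recurrent.
\begin{itemize}
\item[{\rm(b)}] If $S=S(\vt_0,\cdot)+v$, $v\in V$, and ${\cal R}$ holds, then
$\delta_T\Rightarrow\Delta$. Thus the test is ADF and
$\Ex\hat\psi_T\to\varepsilon$.
\item[{\rm(c)}] If ${\cal H}_0$ is linear and true, Scheme A is used and
${\cal A}_0$ holds, then for every $q>0$
$$
\varepsilon-CT^{-q}\le\Ex\hat\psi_T\le\varepsilon .
$$
The constant $C$ depends only on $q,S,\sigma,J_0$ and the choice of $\gamma$.
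It does not depend on $\varepsilon$, on $V$ or on the test functions.
\item[{\rm(d)}] Suppose that there is no sequence $\vt_j\in\Theta$ with
$m_k(\vt_j)\to(g_k,S)$ for all $k$. Then $\delta_T\to\infty$ in probability and
$\Ex\hat\psi_T\to1$. If $\Theta$ is compact and the $m_k$ are continuous, this
covers every $S$ outside ${\cal H}_0$.
\item[{\rm(e)}] In the situation of {\rm(b)} with Scheme A, let
$h\in L^2(f/\sigma^2)$ be locally bounded. Under the trend $S+h/\sqrt T$, with
the same law of $X_0$,
$$
\delta_T\Longrightarrow\sum_{k\ge1}\kappa_k(\zeta_k+\beta_k)^2,\qquad
\beta_k=\sqrt{1-2\gamma_\infty}\;(\bar e_k,h),
$$
where the $\zeta_k$ are independent and standard normal. Here
\begin{equation}
\label{info}
\sum_{k\ge1}\beta_k^2=(1-2\gamma_\infty)\inf_{h_0\in{\cal T}}
\int_\RR\frac{(h-h_0)^2}{\sigma^2}\,f\dd x ,
\end{equation}
and the limit power exceeds $\varepsilon$ for every $h\notin{\cal T}$.
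\end{itemize}
\end{theorem}
{\bf Proof.} {\it Step 1: the level.} Let $S=S(\vt_0,\cdot)+v$. The process need
not be recurrent, so we compare it with the process with trend
$S_a=S\1_{[-a,a]}$, which is recurrent. The laws of $X^T$ under $S$ and $S_a$
coincide on the event $B_a=\{\sup_{s\le T}|X_s|<a\}$. On $B_a\cap E_T$ the
quota, and hence each $e_k^{\vt_0}$, vanishes outside $[-a,a]$. Therefore on
this event
$$
\bigl(e_k^{\vt_0},S(\vt_0,\cdot)\bigr)=(e_k^{\vt_0},S)=(e_k^{\vt_0},S_a).
$$
Rejection implies that $E_T$ occurs and $\delta_T(\vt_0)>c_\varepsilon$. So
$$
\Pb_S(\delta_T>c_\varepsilon,\,B_a)\le
\Pb_{S_a}\Bigl(\sum_k\kappa_k\bigl[Y(e_k^{\vt_0})-(e_k^{\vt_0},S_a)\bigr]^2
>c_\varepsilon\Bigr)\le\varepsilon .
$$
The last inequality follows from Lemma \ref{L1}: given ${\cal G}$, the sum is
distributed as the series $\sum\kappa_k\zeta_k^2$, which has the law of
$\Delta$, or as one of its partial sums. Since there is no explosion,
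$\Pb_S(B_a)\to1$ as $a\to\infty$. This proves (a).

For a linear hypothesis $\delta_T=\delta_T(\vt_0)$ on $E_T$. By Theorem
\ref{T2},
$$
\Ex\hat\psi_T\ge\varepsilon-\Pb\Bigl(\inf_{J_0}\lambda=0\Bigr)-\Pb(E_T^c).
$$
The two probabilities do not involve $V$ or the test functions, so (c) follows
from \eqref{fast}. Theorems \ref{T1} and \ref{T2} also give (b) for a linear
hypothesis.

{\it Step 2: an inequality for all $\vt$.} By \eqref{quota}, any fixed
compactly supported $g,g'\in L^2$ belong to $H_\lambda$ with probability tending
to one, and
\begin{equation}
\label{gram}
\ell\,\langle g,g'\rangle_\lambda\longrightarrow
\int_\RR\frac{gg'\sigma^4}{\rho}\dd x\quad\mbox{in probability},\qquad
\sqrt\ell\,\eta(g)=O_P(1).
\end{equation}
The second relation follows from the first and Lemma \ref{L1}. Also
$n\to\infty$ in probability.

If $k\le n$ and $g_k\in H_\lambda$, then for either form of the list $g_k$ lies
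in the span of its first $n+d$ members. Expanding $g_k$ in the $e_j^\vt$ and
using the Cauchy-Schwarz inequality, we get for all $\vt\in\Theta$
\begin{equation}
\label{key}
|Y(g_k)-m_k(\vt)|^2\le\|g_k\|_\lambda^2\sum_{j\le n+d}Z_j(\vt)^2
\le\pi^2(n+d)^2\,\|g_k\|_\lambda^2\;\delta_T(\vt).
\end{equation}

{\it Step 3: consistency.} Under the assumption of (d) there is $k_1$ such that
$\max_{k\le k_1}|(g_k,S)-m_k(\vt)|\ge1/k_1$ for all $\vt$. By \eqref{gram},
$Y(g_k)\to(g_k,S)$ in probability. So \eqref{key} and \eqref{gram} show that,
for some $c>0$ and with probability tending to one,
$\delta_T\ge c\,\ell/(n+d)^2$. The right side tends to infinity. If $\Theta$ is
compact and the $m_k$ are continuous, the assumption of (d) can fail only when
$(g_k,S)=m_k(\vt)$ for some $\vt$ and all $k$. By totality this means that
$S-S(\vt,\cdot)\in V$. This proves (d).

{\it Step 4: the limit under the hypothesis.} Let $d\ge1$. By Theorems
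\ref{T1} and \ref{T2}, $\delta_T(\vt_0)\Rightarrow\Delta$. It is enough to show
that
\begin{equation}
\label{close}
\delta_T(\vt_0)-\inf_{\vt\in\Theta}\delta_T(\vt)\longrightarrow0
\quad\mbox{in probability}.
\end{equation}
The infimum can be taken over
$\Theta_T=\{\vt:\delta_T(\vt)\le\delta_T(\vt_0)\}$. Apply \eqref{key} at
$\vt\in\Theta_T$ and at $\vt_0$, for $k\le k_0$. With \eqref{gram} and
\eqref{sep} this gives
\begin{equation}
\label{loc}
\sup_{\vt\in\Theta_T}|\vt-\vt_0|=O_P\bigl(n/\sqrt\ell\bigr).
\end{equation}

Fix $K$ and a closed ball $\mathbb B\subset\Theta_*$ centred at $\vt_0$ on
which only finitely many $\chi_j$ are nonzero. With probability tending to one,
$\Theta_T\subset\mathbb B$ and for every $\vt\in\mathbb B$ the list begins with
$g_1^\vt,\ldots,g_K^\vt$. These functions are combinations of a fixed finite set
of test functions, with coefficients continuous on $\mathbb B$. For $k\le K$
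put
\begin{align*}
R_k(\vt)&=\sqrt\ell\,\bigl[Y(g_k^\vt)-\bigl(g_k^\vt,S(\vt,\cdot)\bigr)\bigr]\\
&=\sqrt\ell\,\eta(g_k^\vt)
+\sqrt\ell\,\bigl(g_k^\vt,S(\vt_0,\cdot)-S(\vt,\cdot)\bigr).
\end{align*}
By \eqref{gram} and \eqref{loc}, $R_k(\vt_0)=O_P(1)$, and the first term in the
last line equals $R_k(\vt_0)+o_P(1)$ uniformly on $\Theta_T$. For the second
term we expand $\vt'\mapsto(g_k^\vt,S(\vt',\cdot))$ at the point $\vt$. The
linear term vanishes by \eqref{orth}. Let $\alpha>0$ be a common H\"older
exponent on $\mathbb B$ of the finitely many gradients involved. Then,
uniformly on $\Theta_T$, the second term is bounded in absolute value by
$$
C\sqrt\ell\,|\vt-\vt_0|^{1+\alpha}
=O_P\bigl(n^{1+\alpha}\ell^{-\alpha/2}\bigr)=o_P(1).
$$

The vector $(Z_k(\vt))_{k\le K}$ is obtained from $(R_k(\vt))_{k\le K}$ by
applying the inverse Cholesky factor of the matrix
$(\ell\langle g_i^\vt,g_j^\vt\rangle_\lambda)_{i,j\le K}$. By \eqref{gram} and
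\eqref{loc} this matrix converges, uniformly on $\Theta_T$, to the matrix with
entries $\int g_i^{\vt_0}g_j^{\vt_0}\sigma^4\rho^{-1}\dd x$. The limit is
positive definite by linear independence. Hence
$\sup_{\Theta_T}|Z_k(\vt)-Z_k(\vt_0)|\to0$ in probability for $k\le K$.
Dropping the nonnegative terms with $k>K$ from $\delta_T(\vt)$, we obtain
$$
0\le\delta_T(\vt_0)-\inf_{\vt\in\Theta}\delta_T(\vt)
\le\sum_{k>K}\kappa_kZ_k(\vt_0)^2+o_P(1).
$$
By Theorem \ref{T2} the expectation of the last sum is at most
$\sum_{k>K}\kappa_k$. Letting $K\to\infty$ we get \eqref{close} and (b).

{\it Step 5: local alternatives.} Under the trend $S$ the log-likelihood ratio
of the alternative is
$$
\frac1{\sqrt T}\int_0^T\frac{h(X_s)}{\sigma(X_s)}\dd W_s
-\frac1{2T}\int_0^T\frac{h(X_s)^2}{\sigma(X_s)^2}\dd s .
$$
By the ergodic theorem and the central limit theorem for martingales it
converges in law to ${\cal N}(-I/2,I)$, where $I=\int h^2f\sigma^{-2}\dd x$. So
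the alternatives are contiguous.

Replace $h$ by $h_T=h\1_{[-a_T,a_T]}$, where $a_T\to\infty$ so fast that the law
of $X^T$ changes by $o(1)$ in total variation. This is possible because there
is no explosion. The trend $S+h_T/\sqrt T$ is a bounded compactly supported
perturbation of $S$, so the corresponding process is recurrent. By contiguity,
$\Pb(E_T)\to1$, \eqref{quota}, the limit of $\ell/T$ and \eqref{close} on $E_T$
remain valid for it. Now
$$
Z_k(\vt_0)=\eta(e_k^{\vt_0})+\beta_{k,T},\qquad
\beta_{k,T}=T^{-1/2}(e_k^{\vt_0},h_T),
$$
where $\eta$ is centred at the perturbed trend. By Lemma \ref{L1} the variables
$\eta(e_k^{\vt_0})$ are independent and standard normal given ${\cal G}$. Since
$\lambda/T\to(1-2\gamma_\infty)\sigma^2f$ uniformly on compacts, we have
$\beta_{k,T}\to\beta_k$ in probability for each $k$. By Bessel's inequality in
$H_\lambda$ and \eqref{occ},
$$
\sum_k\beta_{k,T}^2\le\frac1T\int_\RR\frac{h^2\lambda}{\sigma^4}\dd x
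\le\frac1t\int_0^t\frac{h(X_s)^2}{\sigma(X_s)^2}\dd s=O_P(1).
$$
So the terms with $k>K$ contribute to $\delta_T(\vt_0)$ at most
$$
2\sum_{k>K}\kappa_k\,\eta(e_k^{\vt_0})^2+2\kappa_K\sum_k\beta_{k,T}^2,
$$
which is small in probability for large $K$, uniformly in large $T$. This gives
the limit law. Formula \eqref{info} is Parseval's identity for the basis
$\bar e_k\sigma^2/f$. If $h\notin{\cal T}$, some $\beta_k$ is nonzero. The
assertion on the power follows, because $(\zeta_k+\beta)^2$ is strictly
stochastically increasing in $|\beta|$. \hfill$\square$
\medskip

{\bf Example 1.} {\it Linear hypotheses.} Let $S=\sum_{i\le D}\theta_ia_i$ with
unknown coefficients and known locally bounded functions $a_i$. We take their
span as $V$, so that no minimization is needed. The bound in (c) does not depend
on $D$ or on the $a_i$. The same applies to the hypothesis that the trend is
odd, and to the hypothesis that it is affine on $[0,1]$ and arbitrary
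elsewhere. In these two cases the unknown part of the trend is an arbitrary
locally bounded function. Scheme B also covers the hypothesis that the trend is
$1$-periodic, under which the process with $\sigma\equiv1$ is never ergodic.
\medskip

{\bf Example 2.} {\it Threshold model.} Let $\sigma\equiv1$, $V=\{0\}$, let
$\Theta\subset\RR^3$ be compact, and
$$
S(\vt,x)=-\vt_1x\,\1_{\{x<\vt_3\}}-\vt_2x\,\1_{\{x\ge\vt_3\}} .
$$
The theorem of \cite{KK} does not apply even when $\vt_3$ is known, since the
half-line $(\vt_3,\infty)$ carries no information about $\vt_1$. Choose the test
functions as in Section 2, but in the spaces of smooth functions supported by
$J_a$, with the uniform norm. Then $m_k$ and $\tilde m_k$ are smooth. Their
partial derivatives are the integrals of the test functions against
$-x\1_{\{x<\vt_3\}}{\rm d}x$, against $-x\1_{\{x\ge\vt_3\}}{\rm d}x$, and
against the point mass $(\vt_2-\vt_1)\vt_3$ at $\vt_3$.

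If $\vt_1\ne\vt_2$ and $\vt_3\ne0$, these three measures are linearly
independent and the trend determines $\vt$. So ${\cal R}$ holds at all such
interior points. At these points Scheme A gives an ADF test when
$\vt_1,\vt_2>0$. Scheme B gives one when $\vt_1,\vt_2\ge0$, which includes null
recurrent processes. Both tests keep the level at all points of $\Theta$,
including those where $\vt_3$ is not identifiable or the process is transient.

\section{Discussion}

Recurrence cannot be removed from Theorem \ref{T3}(d), whatever test is used.
Suppose that ${\cal H}_0$ contains a trend $S$ for which the process is not
recurrent, and let $h$ be bounded with compact support. Under $S$ we have
$|X_s|\to\infty$ a.s., so that
$$
\int_0^\infty\frac{h(X_s)^2}{\sigma(X_s)^2}\dd s<\infty\qquad\mbox{a.s.}
$$
For the locally equivalent laws $\Pb_S$ and $\Pb_{S+h}$ this is the criterion
for $\Pb_S\ll\Pb_{S+h}$ on $C[0,\infty)$, see \cite[Ch.~IV]{JS}. If the power of
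a test at $S+h$ tends to one, then so does its rejection probability at $S$.
Hence no test of asymptotic level less than one is consistent against any of
the alternatives $S+h$.

The two schemes serve different purposes. With $\gamma_T=1/\ln(e^4+T)$ we have
$\gamma_\infty=0$, and \eqref{info} is the whole Fisher information about $h$
that remains after the tangent directions are removed. Thus, under
${\cal A}_0$, the guaranteed level costs no information in the limit. The way
this information is shared among the components depends on the test functions,
and we do not claim that the power exceeds that of the test in \cite{KK} in
every direction. Scheme B needs recurrence only, but it tests on a small part
of the path, and (e) is not asserted for it. At boundary and singular points of
$\Theta$ both tests keep their level but may be conservative.

For a linear hypothesis the size differs from $\varepsilon$ only because the
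horizon is fixed. Take a nonrandom quota with $\inf_{J_0}\lambda>0$ and observe
a recurrent process until the quota is filled, which takes a finite time. By
the proof of Theorem \ref{T2}, the statistic then has exactly the law of
$\Delta$.

All the arguments rely on the local time. They do not cover multidimensional or
discretely observed diffusions.

\end{document}
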